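# Attaining the local modulus of continuity in multivariate convex regression with log-concave designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate a convex regression function of $d$ variables at an interior point of the support of the design. The design density is unknown but within a known factor $L$ of a log-concave function, and the conditional variance is at most a known $B$. A local linear estimator and a confidence interval of level $1-\alpha$ are constructed, with a window whose size and shape are chosen from the data.

At **every** convex function, the risk under squared error truncated at $B$ is at most $A$ times that of the hardest two-point subproblem through that function. With probability $1-\alpha$, the length of the interval is at most the local modulus of continuity at sample size $n/A$. Here $A=C^dL\log(2L/\alpha)$ with $C$ universal, so $A$ depends neither on $n$ nor on the function. Results of this kind were known for $d=1$. For confidence intervals, we also show that exponential growth in $d$ is unavoidable, and that the result fails for unrestricted designs already when $d=2$.

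## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a random sample from
$$Y=m(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\qquad X\in\mathbb R^d, \tag{1.1}$$
and consider estimating $m(x_0)$. For $d=1$ and a bounded second derivative, Fan (1993) compared the local linear smoother with the hardest one-dimensional subproblem of the whole class. He found it efficient up to a small constant, without knowledge of the design and with only a bound on the variance.

That comparison concerns the worst function in the class. A stronger requirement is that one estimator match, at each $m$, the hardest subproblem *through that $m$*. It must then do nearly as well as an oracle who is told that the truth is either $m$ or its most troublesome competitor. For convex $m$, three lines of work bear on this requirement.

1. Cai, Low and Xia (2013) and Cai and Low (2015) met it for intervals and for estimators when $d=1$. There the windows around $x_0$ form a single nested family.
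2. Least squares is consistent for every $d$ (Seijo and Sen, 2011). For $d\ge5$ it can miss even the worst-case rate of integrated risk (Kur, Gao, Guntuboyina and Sen, 2024).
3. Multiscale bands (Dümbgen, 2003; Datta, Mukherjee and Sen, 2024) adapt over scales of smoothness classes, with logarithmic factors.

We meet the requirement in every dimension, for random designs comparable to a log-concave one and errors of bounded variance. No smoothness, boundedness or Lipschitz condition is placed on the convex function.

When $d\ge2$, the right window has an unknown shape and orientation. A search over many unrelated windows normally costs a factor $\log n$ in risk. Convexity removes this cost. A window that protrudes from the right one by a factor $\lambda$ shows a lack of fit of order $\lambda$, or reaches a region with too few observations. Only polynomially many windows, in $\lambda$, are that close to the right one. The probabilities of wrong choices are therefore summable, uniformly in $n$.

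Section 2 defines the procedure, and section 3 bounds its risk by a geometric quantity. Section 4 identifies this quantity with the local modulus of continuity and gives the main result, Theorem 4. Section 5 treats sharpness and related work. Proofs are in section 6.

## 2 Local linear fits on convex windows

Take $x_0=0$. A *body* is a nonempty, bounded, open convex set that is symmetric about $0$. Write $|W|$ for its volume and $\|\cdot\|_W$ for its norm.

Call two bodies *close* if each is contained in twice the other. Fix a maximal family $\mathcal W$ of bodies, no two of which are close, and call its members *windows*. The family is countable by Lemma 1 below.

For each window $W$, fix a maximal subset of $W$ that contains $0$ and whose points are at least $1/8$ apart in $\|\cdot\|_W$. The sets $z+W/8$, with $z$ in this subset, are the *cells* of $W$. They cover $W$ and lie in $2W$. Comparing volumes shows that there are at most $17^d$ of them.

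Given $L\ge1$ and $\alpha\in(0,1/2]$, split the sample into
$$k=\lceil C_0^d\log(2L/\alpha)\rceil \tag{2.1}$$
blocks of size $n_0=\lfloor n/k\rfloor$. The universal constant $C_0$ is fixed in section 6.2. Consider the *levels* $t=2^j\sqrt B$, $j\in\mathbb Z$, and put $N_t=\max(1,B/t^2)$.

**Definition.** A window $W$ and an affine function $\ell$ are *accepted at level $t$* if, for every cell $T$ of $W$, more than half of the blocks have both of these properties:

- the block has at least $N_t$ design points in $T$;
- the average of $Y_i-\ell(X_i)$ over those points lies in $[-t,t]$.

Let $\hat t$ be the smallest level at which some pair is accepted. Choose such a pair $(\hat W,\hat\ell)$ by any measurable rule, and set
$$\hat m=\hat\ell(0),\qquad \hat I=[\hat m-24\hat t,\ \hat m+24\hat t\,]. \tag{2.2}$$
If no pair is ever accepted, set $\hat t=\infty$, $\hat m=0$ and $\hat I=\mathbb R$.

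A good fit on all the cells bounds the convex function $m-\ell$ from above. A good fit on the central cell then bounds it from below at $0$. In this way the fit certifies its own bias.

## 3 Sampling properties

**Condition 1.**

i. The density $f$ of $X$ satisfies $f_0\le f\le Lf_0$ for some log-concave function $f_0$. The interior $\Omega$ of the support of $f_0$ contains $0$.

ii. The function $m:\Omega\to\mathbb R$ is convex.

iii. $\operatorname{Var}(\varepsilon\mid X)\le B$.

Neither $f_0$ nor $\Omega$ is known, and $f$ need not be continuous. Normal designs are covered, as are densities bounded above and below on a bounded convex set. We take $f_0=0$ outside $\Omega$.

Put
$$D(v)=m(v)+m(-v)-2m(0),\qquad q(v)=\min\{f_0(v),f_0(-v)\},$$
with $D=\infty$ outside $\Omega\cap(-\Omega)$. Both $D$ and $-\log(q/q(0))$ are even, convex and zero at the origin. Hence
$$S_t=\{v: D(v)<t,\ q(v)>e^{-d}q(0)\} \tag{3.1}$$
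is a body, and $S_t\subset S_{at}\subset aS_t$ for $a\ge1$. For $s>0$ define
$$\Psi(t)=\min(1,t^2/B)\,f_0(0)\,|S_t|,\qquad \tau_s=\sup\{t:s\Psi(t)\le1\}\in(0,\infty]. \tag{3.2}$$
Thus $\tau_n$ is the level at which bias and noise balance on $S_t$.

The function $\Psi$ is continuous and nondecreasing. For $a\ge1$ we have $\Psi(at)\le a^{d+2}\Psi(t)$, and also $\Psi(at)\ge a^2\Psi(t)$ if $at\le\sqrt B$. Consequently
$$a\tau_s\le\tau_{s/a^{d+2}},\qquad \min(B,\tau^2_{s/a})\le a\min(B,\tau_s^2). \tag{3.3}$$
Below, $C$ is a universal constant that may differ between statements.

**Theorem 1.** *Under Condition 1, for all $n$ and $d$, with $A_1=C^d\log(2L/\alpha)$,*
$$P\{m(0)\in\hat I\ \text{ and }\ |\hat I|\le\tau_{n/A_1}\}\ge1-\alpha,$$
$$E\min\{B,(\hat m-m(0))^2\}\le\tau_{n/A_1}^2 .$$

The loss is truncated because $m$ may be arbitrarily steep, while a random design can leave a neighborhood of $0$ empty.

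**Remark 1.** If $m$ has a positive definite Hessian at $0$, and $\kappa_d$ is the volume of the unit ball, then
$$\tau_n^2\sim\left(\frac{B\sqrt{\det m''(0)}}{\kappa_d\,n f_0(0)}\right)^{4/(d+4)} .$$
For $d=1$ this is Fan's risk formula up to a constant, with the actual curvature in place of a bound on it.

**Remark 2.** Suppose that $D(v)\le c\sum_{i\le r}|\langle a_i,v\rangle|^{\beta_i}$ near $0$, for unknown linearly independent $a_i$ and unknown $\beta_i\ge1$. Then
$$\tau_n^2=O\big(n^{-2/(2+\sum_i1/\beta_i)}\big).$$
The same estimator therefore has each of the following rates, with no logarithmic factor:

- $n^{-1}$ where $m$ is locally affine;
- $n^{-4/(r+4)}$ where $m$ is a smooth function of $r$ linear combinations;
- $n^{-4/(d+4)}$ at almost every point, by Alexandrov's theorem;
- $n^{-2/(d+2)}$ at every interior point.

## 4 Local minimax theory

### 4.1 Modulus of continuity

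For $s>0$, define the modulus of continuity at $m$ by
$$\omega_s(m)=\sup\Big\{|g(0)-m(0)|:\ g\text{ convex on }\Omega,\ \int\min\Big\{1,\frac{(g-m)^2}{B}\Big\}f\le\frac1{32s}\Big\}. \tag{4.1}$$
The integral is of the order of the squared Hellinger distance between two normal regression models with design density $f$.

**Theorem 2.** *Under Condition 1,*
$$\tau_{64L\,60^d s}\le\omega_s(m)\quad\text{for all } s>0,\qquad\qquad \omega_n(m)\le\tau_{n/(C^d\log 2L)}\quad\text{for all } n\in\mathbb N .$$

### 4.2 The hardest subproblem through a function

For convex $g$, let $P_g$ be the law of the sample in the normal submodel $X\sim f$, $Y\mid X\sim N(g(X),B)$. The risk of the hardest two-point subproblem through $m$ is
$$R_n(m)=\sup_{g\text{ convex}}\ \inf_{\tilde m}\ \max_{h\in\{m,g\}}E_h\min\{B,(\tilde m-h(0))^2\}. \tag{4.2}$$
The estimator $\tilde m$ may depend on $m$, $g$ and $f$. Replacing the pair $\{m,g\}$ by the segment joining them can only increase this risk. The usual testing argument gives the following bounds.

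**Theorem 3.** *We have $R_n(m)\ge\frac3{32}\min\{B,\omega_n^2(m)\}$. If an interval $I$ satisfies $P_g\{g(0)\in I\}\ge1-\alpha$ for all convex $g$, then for every convex $m$,*
$$P_m\{|I|\ge\omega_n(m)\}\ge\tfrac34-2\alpha .$$

The second bound holds at $m$ itself, even for an interval designed to be short at that one function.

### 4.3 Efficiency at every function

**Theorem 4.** *Let $A=C^dL\log(2L/\alpha)$. For all $n$ and $d$, and every model satisfying Condition 1,*
$$E\min\{B,(\hat m-m(0))^2\}\le A\,R_n(m),$$
$$P\{m(0)\in\hat I\ \text{ and }\ |\hat I|\le\omega_{n/A}(m)\}\ge1-\alpha .$$

These are finite-sample bounds. The function may change with $n$, and the point may approach the boundary of the support or move into a tail of the design.

**Remark 3.** Suppose only that $m(x)+c|x|^2/2$ is convex for a known $c$. This is a one-sided version of Fan's constraint on the second derivative. Applying the procedure to $Y_i+c|X_i|^2/2$ gives Theorem 4 for that class.

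## 5 Discussion

### 5.1 The dimension and the design

In the next theorem, $B=1$, $\Omega$ is the open unit ball, and the design is known. Call an interval *honest* if its coverage is at least $0.9$ for all convex functions on $\Omega$ and all errors with conditional mean zero and conditional variance at most $1$.

**Theorem 5.**

(i) *Let $d$ be large, $n=\lfloor e^{d/100}\rfloor$, and $X$ uniform on $\Omega$. For every honest interval $I$ there is a convex $m$ such that, with $N(0,1/2)$ errors,*
$$P\{|I|>\omega_{n/A}(m)\}\ge2/3\qquad\text{for } A=e^{d/200}.$$

(ii) *Let $d=2$ and let $n$ be large. There is a design density on $\Omega$, depending on $n$, with the following property. For every honest interval $I$ there is a convex $m$ such that $\omega_s(m)\le38/\sqrt s$ for all $s\ge4$, while, with $N(0,1/2)$ errors,*
$$P\{|I|\ge2\cdot10^{-5}\}\ge2/3 .$$

Thus, for fixed $L$ and $\alpha=0.1$, the best sample-size factor in the interval statement of Theorem 4 is $e^{\Theta(d)}$. Part (ii) shows that some condition on the design is needed.

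We do not prove that exponential growth in $d$ is necessary for point estimation. The constants in the procedure are large, and we make no claim of computational efficiency.

### 5.2 Relation to other work

The modulus of continuity and the hardest one-dimensional subproblem were developed by Donoho and Liu (1991). Fan (1993) brought them to random design regression through normal submodels. The benchmarks at an individual function, and the argument of Theorem 3, follow Cai, Low and Xia (2013) and Cai and Low (2015). These two univariate papers are the closest earlier work. Cai, Chen and Zhu (2024) treat the minimizer and minimum of a univariate convex function in the same framework.

Without a shape restriction, pointwise adaptation to smoothness costs a logarithm (Lepski, 1990), and honest intervals cannot adapt (Low, 1997).

Several tools are borrowed. Voting over blocks is the median-of-means device of Nemirovsky and Yudin (1983). The sets $S_t$ are analogues of Macbeath regions, whose comparison with caps is classical (see Bárány and Larman, 1988). Tilting a section until it is centered goes back to Caffarelli (1992). Lemma 5 is a functional form of an inequality of Milman and Pajor (2000), and its proof uses the entropy comparison of Cover and Zhang (1994).

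What appears to be new is the control of the search over all window shapes in Lemma 4, and the resulting theorems for $d\ge2$.

## 6 Proof

By rescaling $Y$, assume $B=1$. Write $h_W$ for the support function of $W$.

### 6.1 Two geometric lemmas

**Lemma 1.** *Let $S$ be a body and $J=8d\,41^d$. For $W\in\mathcal W$, let $\Lambda(W)$ be the least $\Lambda\ge2$ with $S/\Lambda\subset W\subset\Lambda S$.*

(a) *Some window satisfies $S/4\subset W\subset S$.*

(b) $\sum_{W\in\mathcal W}\Lambda(W)^{-3J}\le1$.

(c) *If $W\subset\lambda S$ and $|W|=w|S|$, then $\Lambda(W)\le\max\{2,\lambda,d\lambda^{d-1}/w\}$.*

*Proof.* (a) By maximality, some window is close to $S/2$.

(b) Fix $\Lambda\ge2$. Take a $1/(20\Lambda)$-net $G$ of $\Lambda S$ in $\|\cdot\|_S$, with at most $(1+40\Lambda^2)^d\le\Lambda^{8d}$ points.

If $\Lambda(W)\le\Lambda$, take a $1/20$-net of $W$ in $\|\cdot\|_W$ with at most $41^d$ points. Move each of them to a nearest point of $G$. Each moves by at most $1/20$ in $\|\cdot\|_W$, so the resulting convex hull $P$ satisfies
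$$0.9\,h_W\le h_P\le1.05\,h_W .$$
Two windows with the same $P$ are close, hence equal. So at most $\Lambda^J$ windows have $\Lambda(W)\le\Lambda$. The sum is therefore at most $\sum_{i\ge1}2^{(i+1)J}2^{-3iJ}\le1$.

(c) If $W$ does not contain $a\lambda S$, then $h_W(\xi)<a\,h_{\lambda S}(\xi)$ for some unit vector $\xi$. Among the sections of $\lambda S$ orthogonal to $\xi$, the central one has the largest volume, say $\sigma$. Inscribing two cones gives $|\lambda S|\ge2h_{\lambda S}(\xi)\sigma/d$. Thus
$$|W|\le2h_W(\xi)\sigma<da|\lambda S| .$$
This is impossible for $a=w/(d\lambda^d)$. ∎

**Lemma 2.** *Let $W$ be a window.*

(a) *If one point is chosen in each cell, the convex hull of these points contains $\frac34W$.*

(b) *Let $\ell$ be affine. Suppose every cell contains a point of $\Omega$ where $m-\ell\le\eta$, and the cell $W/8$ contains a point of $\Omega$ where $m-\ell\ge-\eta$. Then $|m(0)-\ell(0)|\le3\eta$, and $D\le8\eta$ on $\frac34W$.*

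*Proof.* (a) Every point of $W$ is within $1/4$ of a chosen point in $\|\cdot\|_W$. So the support function of the hull is at least $\frac34h_W$.

(b) Put $\varphi=m-\ell$. By (a) and convexity, $\frac34W\subset\Omega$ and $\varphi\le\eta$ on $\frac34W$. If $x\in W/8$ has $\varphi(x)\ge-\eta$, then
$$\varphi(0)\ge2\varphi(x)-\varphi(2x)\ge-3\eta .$$
Finally, $D(v)=\varphi(v)+\varphi(-v)-2\varphi(0)\le8\eta$ on $\frac34W$. ∎

### 6.2 Proof of Theorem 1

Since $f_0>e^{-d}f_0(0)$ on $S_t$, we have $\Psi\le e^d$. If $n<k$, then $\hat I=\mathbb R$ and $\tau_{n/A_1}=\infty$ for $C$ large, so there is nothing to prove. Assume $n\ge k$, so that $n_0\ge n/(2k)$. Put
$$H=d+3J(d+1),\qquad Q^*=1536\cdot700^dL,$$
$$\Gamma_t=350^{-d}n_0\Psi(t),\qquad Q_t=Ln_0\Psi(t).$$
Choose $C_0$ in (2.1) so large that
$$k\ge2(d+2)(H+1)+10,\qquad (2^{15}Q^*)^{H+1}2^{-k/4}\le\alpha/2 . \tag{6.1}$$
A universal $C_0$ suffices because $H\le C^d$. In particular, $17^d\le2^{k/2}$ and $k\ge4(H+1)$.

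We repeatedly use the following fact. If $k$ independent events each have probability at most $p$, then at least half of them occur with probability at most $(4p)^{k/2}$.

**Lemma 3.** *For every level $t$, $\ P(\hat t>t)\le(96/\Gamma_t)^{k/2}$.*

*Proof.* We may assume $\Gamma_t\ge96$. By Lemma 1(a), there is a window with $S_{t/2}/8\subset W\subset S_{t/2}/2$. Let $\ell$ be a supporting affine function of $m$ at $0$. All cells lie in $S_{t/2}$, where $0\le m-\ell\le D<t/2$.

For a cell $T$, the expected number of points of one block in $T$ is
$$\nu\ge n_0e^{-d}f_0(0)\,64^{-d}|S_{t/2}|\ge n_0(128e)^{-d}f_0(0)|S_t|\ge N_t\Gamma_t .$$
By Chebyshev's inequality, the count is below $\nu/2$ with probability at most $4/\Gamma_t$. Otherwise it is at least $N_t$. In that case, given the design, the average error exceeds $t/2$ in absolute value with probability at most $8/(\nu t^2)\le8/\Gamma_t$.

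So each block fails for $T$ with probability at most $12/\Gamma_t$. The pair $(W,\ell)$ is rejected with probability at most $17^d(48/\Gamma_t)^{k/2}$. ∎

**Lemma 4.** *Let $Q\ge1$ and $u\ge4$. Outside an event of probability*
$$(2^{15}Q)^{H+1}(8/u^2)^{k/4},$$
*every pair $(W,\ell)$ accepted at a level $t$ with $Q_t\le Q$ satisfies $|\ell(0)-m(0)|\le6ut$.*

*Proof.* Fix such a level $t$ and a window $W$. Let $p_{W,t}$ be the probability that $W$ is accepted at level $t$ with some $\ell$ for which $|\ell(0)-m(0)|>6ut$. Write $p_{W,t}=y^{k/2}$, and suppose $y>0$.

Let $\lambda$ be the least number with $W\subset\lambda S_t$. Put $w=|W|/|S_t|$ and $b_t=\min(1,t^{-2})$. We bound $y$ in three ways.

*A wrong fit requires large errors.* For $a\ge1$, call a cell *$a$-noisy* if more than half of the blocks have at least $N_t$ points in it and an average error there exceeding $at$ in absolute value. For one block this has probability at most $1/(N_ta^2t^2)=b_t/a^2$. Hence
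$$P(\text{some cell of $W$ is $a$-noisy})\le(8b_t/a^2)^{k/2}. \tag{6.2}$$
Suppose $(W,\ell)$ is accepted and no cell is $a$-noisy. Then each cell has a block in which the average of $m-\ell$ lies in $[-2at,2at]$. Lemma 2(b) gives
$$|\ell(0)-m(0)|\le6at,\qquad D\le16at\ \text{ on }\tfrac34W. \tag{6.3}$$
Taking $a=u$, we obtain
$$y\le8b_t/u^2. \tag{6.4}$$

*A thin window has too few points.* Let $v\in\frac34W$. If every cell contained a point where $f_0>f_0(v)$, then Lemma 2(a) and log-concavity would give $f_0(v)>f_0(v)$. So $f_0\le f_0(v)$ on some whole cell.

Applying this to $v$ or $-v$, we find a cell of design probability at most $Lq(v)|W|$. By Markov's inequality, a block has at least $N_t$ points in this cell with probability at most $Q_tw\,q(v)/q(0)$. Therefore
$$y\le4Q_tw\,q(v)/q(0)\le4Q_tw . \tag{6.5}$$

*A protruding window is rejected.* We claim that
$$y\le2^{15}Q/\lambda^2. \tag{6.6}$$
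This is trivial if $\lambda<64$. Otherwise choose $v\in\frac34W$ with $\|v\|_{S_t}=\lambda/2$. Since $2v/\lambda\notin S_t$, convexity gives
$$D(v)\ge\lambda t/2\qquad\text{or}\qquad q(v)\le e^{-d\lambda/2}q(0).$$
In the first case, (6.3) shows that acceptance requires a $(\lambda/64)$-noisy cell, and (6.2) yields (6.6). In the second case, (6.5) and $w\le\lambda^d$ give
$$y\le4Q(\lambda e^{-\lambda/2})^d\le4Q/\lambda^2 .$$

*Summation.* Put $\Theta=2^{15}Q/y\ge2^{15}$. By (6.5) and (6.6), $1/w\le\Theta$ and $\lambda\le\Theta^{1/2}$. Lemma 1(c), with $S=S_t$, gives $\Lambda(W)\le\Theta^{d+1}$. Also, (6.4), (6.5) and $w\le\Theta^{d/2}$ give $y\le\min(b_t,Q_t)\Theta^d$. It follows that
$$
\begin{aligned}
p_{W,t}&\le\min(b_t,Q_t)\,\Theta^d\Big(\frac{\Theta^{d+1}}{\Lambda(W)}\Big)^{3J}y^{k/2-1}\\
&=\min(b_t,Q_t)\,\Lambda(W)^{-3J}(2^{15}Q)^H\,y^{k/2-1-H}\\
&\le\min(b_t,Q_t)\,\Lambda(W)^{-3J}(2^{15}Q)^H(8/u^2)^{k/4}.
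\end{aligned}
$$
Sum over $W$ by Lemma 1(b). It remains to sum $\min(b_t,Q_t)$ over the levels with $Q_t\le Q$. The levels $t>1$ contribute at most $1/3$. The levels $t\le1$ contribute at most $4Q/3$, because $Q_{t/2}\le Q_t/4$ there. The total is at most $2Q$, which proves the lemma. ∎

We now finish the proof of Theorem 1. Let $t^*$ be the smallest level with $\Gamma_{t^*}\ge384$, and let $t^*=\infty$ if there is none. Since $\Psi(2t)\le2^{d+2}\Psi(t)$, every level $t\le t^*$ has $Q_t\le Q^*$. With $s=n_0/(384\cdot350^d)$, we have $t^*\le2\tau_s$. By (3.3), for $C$ large,
$$100\,t^*\le\tau_{s/200^{d+2}}\le\tau_{n/A_1}. \tag{6.7}$$

Apply Lemma 4 with $Q=Q^*$ and $u=4$. If $t^*<\infty$, also apply Lemma 3 at $t^*$. By (6.1), with probability at least $1-\alpha$ we have both $m(0)\in\hat I$ and $\hat t\le t^*$. Together with (6.7), this proves the first assertion.

For the second, assume $t^*<\infty$ and put $\Delta=\min(1,|\hat m-m(0)|)$. Let $z=2^i$ with $i\ge0$.

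If $zt^*\le1$, then $\Gamma_{zt^*}\ge384z^2$ and $Q_{zt^*}\le z^{d+2}Q^*$. Lemma 3 at $zt^*$ and Lemma 4 with $u=4z$ give
$$P(\Delta>24z^2t^*)\le(2z)^{-k}+(2^{15}z^{d+2}Q^*)^{H+1}(2z^2)^{-k/4}\le\alpha z^{-5}.$$
If $zt^*>1$, this probability is zero. Hence
$$E\Delta^2\le(24t^*)^2\Big(1+\alpha\sum_{i\ge0}16^{i+1}32^{-i}\Big)\le(100t^*)^2 .$$
Now (6.7) completes the proof. ∎

### 6.3 Proof of Theorems 2, 3 and 4

**Lemma 5.** *If $\rho$ is a log-concave probability density on $\mathbb R^d$ with mean zero, then*
$$\int\min\{\rho(v),\rho(-v)\}\,dv\ge8^{-d}.$$

*Proof.* Let $Z,Z'$ be independent with density $\rho$. Put $h=E\log\rho(Z)$, which is finite.

For any $x$ with $\rho(x)>0$, the function $v\mapsto2^{-d}\rho((x+v)/2)$ is a density. Gibbs' inequality and log-concavity give
$$h\ge-d\log2+\tfrac12\log\rho(x)+\tfrac12h .$$
Thus $h\ge\log\sup\rho-d\log4$.

The density $\rho_2=\rho*\rho$ is log-concave. By Jensen's inequality, Gibbs' inequality and log-concavity, in that order,
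$$\log\rho_2(0)\ge E\log\rho_2(Z+Z')\ge E\log\Big\{2^{-d}\rho\Big(\frac{Z+Z'}2\Big)\Big\}\ge h-d\log2 .$$
So $\rho_2(0)\ge8^{-d}\sup\rho$. On the other hand,
$$\rho_2(0)=\int\rho(v)\rho(-v)\,dv\le\sup\rho\int\min\{\rho(v),\rho(-v)\}\,dv .\qquad∎$$

**Proof of Theorem 3.** Let $g$ be admissible in (4.1). The Hellinger affinity for one observation is
$$\int e^{-(g-m)^2/8}f\ge1-\frac1{32n}.$$
For the sample it is at least $31/32$. So $P_m$ and $P_g$ are within $1/4$ in total variation.

Put $\delta=|g(0)-m(0)|$. Under one of the two laws, any estimator errs by at least $\delta/2$ with probability at least $3/8$. Under $P_m$, the interval $I$ contains both $m(0)$ and $g(0)$ with probability at least $3/4-2\alpha$. Let $\delta$ increase to $\omega_n(m)$. ∎

**Proof of Theorem 2.** Fix $t>0$. For $p\in\mathbb R^d$ and $x\in\Omega$, put
$$K_p(x)=\big(t+m(0)+\langle p,x\rangle-m(x)\big)_+,\qquad \Phi(p)=\int K_pf_0 .$$
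The function $\Phi$ is finite, because $m$ has an affine minorant and $f_0$ has finite moments. It is convex. It tends to infinity with $|p|$, because near $0$ the function $m$ is bounded and $f_0$ is bounded away from zero.

The concave function inside the positive part is positive at $0$, so its zero set is Lebesgue null. Hence $\Phi$ is differentiable, with gradient $\int_{\{K_p>0\}}xf_0(x)\,dx$.

Let $K=K_p$ for a minimizer $p$. Put $U=\{K>0\}$ and $\mu=\int_Uf_0$. Then $\rho=f_0\mathbf 1_U/\mu$ is a log-concave density with mean zero. If both $v$ and $-v$ lie in $U$, then $D(v)<2t$. Lemma 5 therefore gives
$$\mu\le8^d\int_{\{D<2t\}}q .$$

Suppose $D(v)<2t$ and $\lambda=\|v\|_{S_t}\ge2$. Then $v/\lambda\notin S_t$, although $D(v/\lambda)<t$. Hence $q(v/\lambda)\le e^{-d}q(0)$, and so $q(v)\le e^{-d\lambda}q(0)$. Thus
$$q(v)\le q(0)\,e^{2d-d\|v\|_{S_t}}\qquad\text{on }\{D<2t\}.$$
Since $\int e^{-d\|v\|_{S_t}}dv=d!\,d^{-d}|S_t|\le|S_t|$, we obtain
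$$\mu\le60^df_0(0)|S_t|. \tag{6.8}$$

Let $Z$ have density $\rho$. As $K$ is concave on $U$, Jensen's inequality gives $EK(Z)\le K(0)=t$. By Prékopa's theorem, $G(a)=P\{K(Z)>a\}$ is log-concave, and $G(0)=1$. So $G(a+b)\le G(a)G(b)$ for $a,b\ge0$. Integrating over $a$ and $b$ gives
$$EK(Z)^2\le2\{EK(Z)\}^2\le2t^2 .$$

The function $g=m+K$ is the maximum of $m$ and an affine function. It is convex, and $g(0)=m(0)+t$. By (6.8),
$$\int\min\{1,(g-m)^2\}f\le L\mu\min(1,2t^2)\le2L\,60^d\,\Psi(t).$$
So $\omega_s(m)\ge t$ whenever $64L\,60^ds\,\Psi(t)\le1$. This is the first inequality.

For the second, apply Theorems 1 and 3 to $\hat I$ with $\alpha=1/8$. Under $P_m$, the events $|\hat I|\le\tau_{n/A_1}$ and $|\hat I|\ge\omega_n(m)$ have probabilities at least $7/8$ and $1/2$. They therefore intersect. ∎

**Proof of Theorem 4.** Put $A_2=64L\,60^dA_1$. Theorem 2 gives $\tau_{n/A_1}\le\omega_{n/A_2}(m)$. With (3.3) and Theorem 3, it also gives
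$$\min(1,\tau^2_{n/A_1})\le A_2\min(1,\tau^2_{64L60^dn})\le A_2\min\{1,\omega_n^2(m)\}\le\tfrac{32}3A_2R_n(m).$$
Both assertions now follow from Theorem 1. ∎

### 6.4 Proof of Theorem 5

Both parts use a random convex function that vanishes on most of the design, but whose values at the sample points look like independent errors.

Let $e$ be uniform on the unit sphere, and put $p(\theta)=P(|e_1|>\theta)$ and $\gamma=10^{-3}$. Given $\theta\in(0,1)$, let $\Pi$ be a uniform Poisson process on the sphere with total intensity $M=\gamma/p(\theta)$. Define the convex functions
$$m_\Pi(x)=\sum_{e\in\Pi}\frac{(|\langle x,e\rangle|-\theta)_+}{1-\theta},\qquad \bar m(x)=Em_\Pi(x).$$
Both vanish at $0$. For $x\in\Omega$, both $\operatorname{Var}m_\Pi(x)$ and $P\{m_\Pi(x)\ne0\}$ are at most $\gamma$.

Call $\Pi$ *good* if the set $\{m_\Pi\ne0\}$ has design probability at most $0.01$. By Markov's inequality, $\Pi$ is good with probability at least $0.9$.

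In each part, we choose the design and $\theta$ so that
$$P(|\langle X,e\rangle|>\theta)\le p(\theta)\ \text{ for every unit vector } e,\qquad n^2p(\theta)\to0 . \tag{6.9}$$

*The mixture is nearly a regression model.* Given the design, let $U_i=\{e:|\langle X_i,e\rangle|>\theta\}$. Construct independent copies $\Pi_i$ of $\Pi$, with $\Pi_i=\Pi$ on the disjoint sets $U_i\setminus\bigcup_{j\ne i}U_j$.

Then $m_\Pi(X_i)=m_{\Pi_i}(X_i)$ for all $i$, unless $\Pi$ or $\Pi_i$ has a point in $U_i\cap U_j$ for some $i\ne j$. By (6.9), this has probability at most $2n^2Mp(\theta)^2\to0$.

So the mixture over $\Pi$, with $N(0,1/2)$ errors, is within $o(1)$ in total variation of an i.i.d. model. That model has regression function $\bar m$ and conditional variance at most $1/2+\gamma$.

Suppose that a convex $g$ has $g(0)=t>0$ and agrees with $\bar m$ at all $X_i$ with probability $1-o(1)$. Under the mixture, an honest interval then contains both $0$ and $t$ with probability at least $0.8-o(1)$. Hence, eventually,
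$$P\{|I|\ge t\}\ge2/3\quad\text{under } m_\Pi,\text{ for some good }\Pi. \tag{6.10}$$

*Competitors of a good $m_\Pi$.* Let $s\ge4$ and $\eta=2/\sqrt s$. Suppose $h$ is admissible in (4.1) for $\omega_s(m_\Pi)$. Markov's inequality gives $P\{|h(X)-m_\Pi(X)|>\eta\}\le1/128$. So the set $F=\{|h|>\eta\}$ has design probability at most $0.02$. For $0<a<1$, convexity gives
$$\pm x\notin F\ \Rightarrow\ h(0)\le\eta,\qquad\qquad x,\,(1-a)x\notin F\ \Rightarrow\ h(0)\ge-2\eta/a. \tag{6.11}$$

*Part (i).* Take $\theta^2=0.05$. For fixed $a\in(0,1)$, we have $p(a)=(1-a^2)^{d/2+o(d)}$. Rotation invariance and $0.02+\frac12\log0.95<0$ give (6.9).

Let $r=e^{-0.02}$. With probability $1-o(1)$, all $|X_i|\ge r$. For $|x|\ge r$ and $d$ large,
$$\bar m(x)\ge\frac{\gamma\theta}{100}\cdot\frac{p(1.01\theta/r)}{p(\theta)}\ge t:=e^{-0.002d}.$$
Here we used $(1.01\theta/r)^2<0.0531$ and $\frac12\log(0.9469/0.95)>-0.0017$. Thus $g=\max(\bar m,t)$ yields (6.10).

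The density of $(1-1/d)X$ is at most four times that of $X$. So for some $x\in\Omega$, the points $x$, $-x$ and $(1-1/d)x$ all avoid $F$. By (6.11), $\omega_s(m_\Pi)\le4d/\sqrt s$. For $s=ne^{-d/200}$ and $d$ large, this is at most $5d\,e^{-0.0025d}<t$.

*Part (ii).* Let $\theta=\theta_n\uparrow1$ so fast that $n^2p(\theta)\to0$. Spread half of the design uniformly on the annulus $(1+\theta)/2<|x|<1$. Spread the other half uniformly on the disc $V$ with center $(0.5,0)$ and radius $0.1$. Then (6.9) holds, and $\bar m=0$ on $V$.

In the plane, $p(a)=(2/\pi)\arccos a$. So on the annulus, for $n$ large,
$$\bar m\ge\frac\gamma4\cdot\frac{p(1-(1-\theta)/4)}{p(\theta)}\ge\frac\gamma{10}.$$
The convex function $g(x)=\max\{\bar m(x),\gamma(0.4-x_1)/20\}$ therefore equals $\bar m$ wherever the design density is positive. This gives (6.10) with $t=\gamma/50=2\cdot10^{-5}$.

The set $F$ covers at most $4\%$ of the annulus, so it misses some antipodal pair. It also covers at most $4\%$ of $V$, while more than half of the points $x\in V$ have $0.9x\in V$. So it misses some pair $x$, $0.9x$. By (6.11), $\omega_s(m_\Pi)\le40/\sqrt s$. Keeping the exact coefficients in the second implication gives
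$$h(0)\ge10h(0.9x)-9h(x)\ge-19\eta,$$
and hence $\omega_s(m_\Pi)\le38/\sqrt s$. ∎
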